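\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\STAB}{\operatorname{STAB}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\vc}{\operatorname{vc}}

\title{A Trichotomy for Complementarity Knapsack Problems\\ with General Conflict Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{complementarity knapsack problem} with conflict graph $G$ is a continuous knapsack problem whose solutions must have stable support in $G$. Del Pia, Linderoth, and Zhu asked for an understanding of its valid inequalities for general $G$. Appending the knapsack row to a linear formulation of the stable set polytope loses a factor of at most $2$. We determine, for every graph $H$, whether this loss can be avoided on $H$-free graphs at quasi-polynomial cost in size. It can be reduced to $1+\eps$ if and only if each component of $H$ is a path or a subdivided claw. It can be reduced to some constant below $2$ if and only if $H$ is a forest. The positive results are attained by the reformulation-linearization technique. The negative results are unconditional, apply to all linear extended formulations, and hold for bipartite graphs. We also obtain approximation schemes for the continuous and the 0-1 problem.
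\end{abstract}

\section{Introduction}

We study linear relaxations of the \emph{complementarity knapsack problem} with an arbitrary conflict graph. Let $G=(V,E)$ be a graph on $n$ vertices, let $a,c\in\R^V_+$, and let $b>0$. The problem is
\begin{align}
\max\quad & c^Tx \label{CKP}\tag{CKP}\\
\text{s.t.}\quad & a^Tx\le b, \label{knap}\\
& x_u\cdot x_v=0, \qquad uv\in E, \label{comp}\\
& 0\le x_v\le 1, \qquad v\in V. \nonumber
\end{align}
When $G$ is a disjoint union of cliques, facets of the convex hull were derived from covers by de Farias et al.~\cite{FJN,FKZ}, and from packs by Del Pia, Linderoth, and Zhu \cite{DLZ}. Overlapping complementarity constraints were treated computationally in \cite{FP}. The paper \cite{DLZ} ends by asking what can be said about the valid inequalities when $G$ is a general graph.

For large $b$ the convex hull is the stable set polytope $\STAB(G)$, so no answer can be simpler than a description of $\STAB(G)$. The issue is what the row \eqref{knap} adds. Suppose that we have a linear formulation of $\STAB(G)$ with $s$ inequalities and integrality gap $\rho$. Appending \eqref{knap} gives a relaxation of \eqref{CKP} with gap at most $2\rho$. For which graphs can a manageable number of further inequalities and variables remove the factor $2$, or at least reduce it?

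Earlier work on this interaction concerns algorithms for the 0-1 problem. Approximation schemes are known for chordal, bounded treewidth, and planar graphs \cite{PS1,PS2}, and for line graphs \cite{BBGS}. Doron-Arad and Shachnai \cite{DS} gave a $2$-approximation for perfect graphs. They showed that it is best possible on bipartite graphs under the Small Set Expansion Hypothesis. Unconditional lower bounds on approximate formulations are known for stable sets \cite{BFPS2,PP}, but they do not involve a knapsack row.

We answer the question for every class defined by one forbidden induced subgraph $H$. The setting of \cite{FJN,FKZ,DLZ} is the case where $H$ is the path on three vertices. Call $H$ a \emph{claw forest} if each of its components is a tree with at most three leaves, that is, a path or a subdivided claw. There are three regimes. In the table, $\eps>0$ is an arbitrary constant, and $\eta,\eta'>0$ depend only on $H$.

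\begin{center}
\begin{tabular}{l|l|l}
$H$ & gap attained with & gap requiring size $2^{n^{\Omega(1)}}$\\
 & size $(n+s)^{O(\log n)}$ & on bipartite graphs\\ \hline
claw forest & $(1+\eps)\rho$ \ (Theorem~\ref{thm:claw}) & \\
any other forest & $(2-\eta)\rho$ \ (Theorem~\ref{thm:forest}) & $1+\eta'$ \ (Theorem~\ref{thm:apx})\\
contains a cycle & $2\rho$ \ (Lemma~\ref{lem:two}) & $2-\eps$ \ (Theorem~\ref{thm:cycle})
\end{tabular}
\end{center}

Our first contribution is the right column. A bipartite graph has a formulation with $\rho=1$ and $s=O(n^2)$, so these bounds are caused entirely by the single knapsack row. In particular, on general bipartite graphs no family of cutting-planes with a quasi-polynomial extended formulation improves the worst-case gap $2$ of the obvious relaxation.

Our second contribution is the middle column. One construction serves both cases, namely $O(\log n)$ levels of the reformulation-linearization technique (RLT) \cite{SA}. A constant number of levels suffices if $G$ also has bounded clique number or excludes an induced star, and the size is then polynomial in $n+s$. As a by-product, the 0-1 knapsack problem with an $H$-free conflict graph has a quasi-polynomial time approximation scheme for every claw forest $H$. Without the knapsack row, this is a theorem of Chudnovsky, Pilipczuk, Pilipczuk, and Thomass\'e \cite{CPPT}.

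Section~\ref{sec:prelim} fixes notation and states the known results that we use. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} analyzes the RLT relaxation, and can be read independently of Section~\ref{sec:lower}. Section~\ref{sec:alg} gives the approximation algorithm, and Section~\ref{sec:future} lists open questions.

\section{Notation, assumptions, and known results}\label{sec:prelim}

As in \cite{DLZ}, $S$ is the feasible set of \eqref{CKP} and $PS:=\conv(S)$. The optimal value is $\OPT$, or $\OPT(a,c)$ when the data vary. For $T\subseteq V$, the incidence vector is $\chi^T$, and $a(T):=\sum_{v\in T}a_v$. We write $N(X)$ for the set of vertices with a neighbor in $X$, and $N[X]:=X\cup N(X)$. A graph is \emph{$H$-free} if it has no induced copy of $H$. For $z\in\{\pm1\}^m$ and $I\subseteq[m]$, let $z_I:=\prod_{i\in I}z_i$. Logarithms are in base $2$ unless indicated. Implicit constants may depend on $H$ and $\eps$.

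\begin{assumption}
$b=1$.
\end{assumption}
This is achieved by scaling $a$.

\begin{definition}
A \emph{formulation} of a polytope $P\subseteq\R^V_+$ is a polyhedron $\widetilde P\subseteq\R^V\times\R^p$ whose projection on $\R^V$ contains $P$. Its \emph{size} is its number of inequalities. It has \emph{gap} $\kappa$ if $\max_{\widetilde P}c^Tx\le\kappa\max_Pc^Tx$ for all $c\in\R^V_+$.
\end{definition}

A formulation of $PS$ may thus depend on $G$ and $a$, but not on $c$. The next lemma is the continuous counterpart of the $2$-approximation in \cite{DS}.

\begin{lemma}\label{lem:two}
Every stable set $T$ satisfies $c(T)\le\OPT\cdot\max\{1,a(T)\}$. Every $z\in\STAB(G)$ with $a^Tz\le1$ satisfies $c^Tz\le2\OPT$.
\end{lemma}
\begin{proof}
The point $\chi^T/\max\{1,a(T)\}$ is feasible. Hence $c(T)\le\OPT\cdot(1+a(T))$, and we take convex combinations.
\end{proof}

\begin{example}
Let $G$ be a star with $k^2$ leaves. The center has weight $0$ and profit $1$. Each leaf has weight and profit $1/k$. Then $\OPT=1$. The point equal to $1-1/k$ on the center and $1/k$ on the leaves is in $\STAB(G)$, satisfies \eqref{knap}, and has value $2-1/k$. So further inequalities are needed even for simple graphs and small weights.
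$\hfill\diamond$
\end{example}

We use the following five theorems without proof.

\begin{theorem}[\cite{Y,BFPS1}]\label{thm:fact}
Suppose that the inequalities $(c^i)^Tx\le\beta_i$ are valid for a formulation of $PS$ of size $s$, and let $x^j\in S$. Then the matrix with entries $\beta_i-(c^i)^Tx^j$ has nonnegative rank at most $s+1$.
\end{theorem}

\begin{theorem}[\cite{LPS}]\label{thm:lps}
For infinitely many $\Delta$ there are arbitrarily large $\Delta$-regular graphs with the following properties. The girth is at least $\frac23\log_{\Delta-1}m$, where $m$ is the number of vertices. All adjacency eigenvalues but one have absolute value at most $2\sqrt{\Delta-1}$.
\end{theorem}

A random string is \emph{$d$-wise uniform} if any $d$ of its coordinates are independent and uniform. Let $d_H$ denote Hamming distance.

\begin{theorem}[Example~1.2 and Corollary~3.6 in \cite{PP}]\label{thm:pp}
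Let $(u^x)_x$ and $(v^y)_y$ be finite families in $\{\pm1\}^m$, each $2d$-wise uniform when its index is chosen uniformly. If $0<\theta\le1$ and the matrix with entries $d_H(u^x,v^y)/m-\theta$ is nonnegative, then its nonnegative rank is at least $\Omega(\theta)\exp(\Omega(d\theta^{3/2}))$.
\end{theorem}

Let $S_{h,h,h}$ be the subdivided claw with three legs of $h$ edges. The next statement is the triangle-free case of the cited theorem.

\begin{theorem}[Theorem~1.3 in \cite{CCLMS}]\label{thm:sep}
For every $h$ there is $k$ such that every triangle-free $S_{h,h,h}$-free graph $F$ with nonnegative vertex weights has a set $Y$ of at most $k$ vertices for which each component of $F-N[Y]$ has at most half of the total weight.
\end{theorem}

\begin{theorem}[\cite{SSS}]\label{thm:pure}
For every forest $H$ there is $\eps_0>0$ such that every $H$-free bipartite graph with sides $A,B$ and at most $|A||B|/2$ edges has a stable set containing at least $\eps_0|A|$ vertices of $A$ and $\eps_0|B|$ vertices of $B$.
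\end{theorem}

Finally, hypercontractivity (see \cite[Chapter~9]{OD}) gives, for every $\mathcal B\subseteq\{\pm1\}^m$ of density $\alpha>0$ and every real $d\ge2$,
\begin{equation}\label{level}
\sum_{|I|=k}\big(\E_{y\in\mathcal B}\,y_I\big)^2\le d^k\alpha^{-2/d}.
\end{equation}

\section{Size of formulations for bipartite conflict graphs}\label{sec:lower}

\subsection{First lower bound: $H$ contains a cycle}

\begin{theorem}\label{thm:cycle}
For every $h$ and $\eps\in(0,1)$ there are infinitely many bipartite graphs $G$ of girth greater than $h$, with weights $a$, such that every formulation of $PS$ with gap $2-\eps$ has size $2^{n^{\Omega(1)}}$.
\end{theorem}

If $H$ contains a cycle and $h=|V(H)|$, these graphs are $H$-free.

The lifting theorem of Kothari, Meka, and Raghavendra \cite{KMR} places a hard instance on a vanishing fraction of the variables, where a fixed knapsack row would not bind. We prove instead a lifting lemma that only permutes and negates the variables.

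Let $\Gamma$ be a graph on $[m]$ from Theorem~\ref{thm:lps}, with $\Delta$ fixed and $m$ large. Put $\Lambda:=m^{1/10}$. We start with a version of the Sherali--Adams construction of Charikar, Makarychev, and Makarychev \cite{CMM}. We include a proof because we need property (i).

\begin{lemma}\label{lem:kernel}
For every $\xi\in(0,1)$ there is $\gamma\in(0,1/20]$, depending only on $\xi$ and $\Delta$, such that the following holds for large $m$ and $D:=\lfloor m^\gamma\rfloor$. There is a symmetric $m\times m$ matrix $\Sigma$ with unit diagonal such that:
\begin{enumerate}
\item[(i)] each row has at most $\Lambda$ nonzero entries;
\item[(ii)] each principal submatrix of order at most $D$ is positive semidefinite;
\item[(iii)] $\Sigma_{uv}=-(1-\xi)/(1+\xi)$ for every edge $uv$ of $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r:=\lfloor\frac1{11}\log_\Delta m\rfloor$ and $\tau:=1-\xi$. Put $K_{uv}:=(-\tau)^{\operatorname{dist}(u,v)}$ if the distance is at most $r$, and $K_{uv}:=0$ otherwise. Then $\Sigma:=(K+\xi\,\mathrm{Id})/(1+\xi)$ satisfies (i) and (iii).

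Let $|U|\le D$. Let $F$ be the subgraph formed by $U$ and all paths of length at most $r$ between vertices of $U$. The girth exceeds $2r$, so two vertices are joined by at most one non-backtracking walk of length at most $r$. Hence $F$ has at most $D+rD^2\le m^{3\gamma}$ vertices.

Let $A_k$ be the symmetric matrix counting non-backtracking walks of length $k$ in $F$. Such a walk is determined by its positions at times $0,r,2r,\dots$ and $k$. For $k>r$, the row sums of $A_k$ are therefore at most $m^{6\gamma k/r}$. This is at most $\tau^{-k/2}$ if $\gamma$ is small. So $W(s):=\sum_{k\ge0}s^kA_k$ converges uniformly for $|s|\le\tau$, and for large $m$ the terms with $k>r$ have total norm at most $\xi$.

Let $\mathrm{Deg}$ be the diagonal degree matrix of $F$. We have $A_1^2=A_2+\mathrm{Deg}$, and $A_kA_1=A_{k+1}+A_{k-1}(\mathrm{Deg}-\mathrm{Id})$ for $k\ge2$. These give the standard identity
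\[
W(s)\big(\mathrm{Id}-sA_1+s^2(\mathrm{Deg}-\mathrm{Id})\big)=(1-s^2)\,\mathrm{Id}.
\]
Thus $W(s)$ is nonsingular on $[-\tau,0]$. As $W(0)=\mathrm{Id}$, continuity shows that $W(-\tau)$ is positive definite. On $U\times U$, its terms with $k\le r$ sum to $K$. So $K+\xi\,\mathrm{Id}$ is positive semidefinite on $U$.
\end{proof}

For $|U|\le D$, the signs of a centered Gaussian vector with covariance $\Sigma|_{U\times U}$ define a \emph{local distribution} on $\{\pm1\}^U$. These distributions have consistent marginals. Let $\mu(I)$ be the local expectation of $z_I$ if $|I|\le D$, and $\mu(I):=0$ otherwise. Put
\[
\psi(z):=\sum_I\mu(I)z_I,\qquad \pE f:=\E_{z\in\{\pm1\}^m}\,f(z)\psi(z).
\]
If $f$ depends on at most $D$ coordinates, then $\pE f$ is its local expectation. Call $u\ne v$ \emph{linked} if $\Sigma_{uv}\ne0$. Uncorrelated Gaussians are independent, so $\mu(I)=0$ whenever some element of $I$ is linked to no other element of $I$.

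A \emph{signed permutation} $g=(\pi,\sigma)$ acts on $\{\pm1\}^m$ by $(gy)_v:=\sigma_vy_{\pi(v)}$. The next proof combines the decomposition of rectangles from \cite{GLMWZ,KMR} with a Fourier estimate in the spirit of \cite{GKKRW}. A different gadget-free lower bound, for random constraint satisfaction problems, appears in \cite{BR}.

\begin{lemma}\label{lem:lift}
Let $m$ be large, and let $f:\{\pm1\}^m\to[0,2]$ satisfy $\pE f\le-\delta<0$. Then the matrix $M_{g,y}:=f(gy)$ has nonnegative rank at least $\delta2^D/6$.
\end{lemma}
\begin{proof}
For a matrix $M'$, put $\Phi(M'):=\E_{g,y}\,M'_{g,y}\psi(gy)$, with $g$ and $y$ independent and uniform. Then $\Phi(M)=\pE f\le-\delta$. A nonnegative rank-one matrix with entries at most $2$ is twice a convex combination of indicators of rectangles. It therefore suffices to show that every rectangle satisfies
\begin{equation}\label{rect}
\Phi(1_{\mathcal A\times\mathcal B})\ge-3\cdot2^{-D}.
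\end{equation}
Put $d:=2D\log m$.

\smallskip\noindent
\textbf{Step 1: Decomposition.}
A \emph{cell of order $j$} consists of all $g$ with prescribed values $(\pi(v),\sigma_v)$ on a set $J$ of $j$ indices. Start with $\mathcal A':=\mathcal A$. While $\Pr[\mathcal A']>2^{-d}$, choose a cell $C$ of largest order $j$ such that
\[
\Pr[\mathcal A'\mid C]\ge\Lambda^j\Pr[\mathcal A'],
\]
and remove the \emph{piece} $\mathcal A_0:=\mathcal A'\cap C$ from $\mathcal A'$. The cell of order $0$ always qualifies. The pieces have three properties.
\begin{enumerate}
\item[(a)] At the time of the choice, $\Pr[\mathcal A']\le\Lambda^{-j}$. Hence $j\le20D$, and the pieces of order $j$ have total measure at most $\Lambda^{-j}$.
\item[(b)] $\Pr[\mathcal A_0\mid C]\ge2^{-d}$.
\item[(c)] Let $I$ be a $k$-subset of $[m]\setminus J$, and let $g$ be uniform in $\mathcal A_0$. Then $\pi(I)$ takes each value with probability at most $\Lambda^k/\binom{m-j}{k}$. Indeed, by maximality of $j$, every cell $C'\subseteq C$ prescribed on $J\cup I$ satisfies $\Pr[C'\mid\mathcal A_0]\le\Lambda^k\Pr[C'\mid C]$.
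\end{enumerate}
For each piece, split $\mathcal B$ into parts $\mathcal B_0$ according to the values of $y$ on $\pi(J)$. Discard the parts of density less than $2^{-d}$ in their subcube, and discard the final remainder $\mathcal A'$. The discarded pairs $(g,y)$ have measure at most $2m^{-2D}$, and $|\psi|\le m^D$. So they contribute at least $-2^{-D}$ to \eqref{rect}.

\smallskip\noindent
\textbf{Step 2: Fourier estimate.}
Fix a remaining product $\mathcal A_0\times\mathcal B_0$. Let $(g,y)$ be uniform in it, and let $z:=gy$. The restriction of $z$ to $J$ is a fixed string $\zeta$. For $I\subseteq[m]\setminus J$, put
\[
\beta(I):=\E z_I=\E_\pi\big[\E(\sigma_I\mid\pi)\cdot\E(y_{\pi(I)}\mid\pi)\big].
\]
For $1\le k\le D$, let $\mathcal N_k$ be the family of $k$-subsets $I$ of $[m]\setminus J$ in which every element is linked to another element of $I\cup J$. We claim that
\begin{equation}\label{decay}
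\sum_{I\in\mathcal N_k}|\beta(I)|\le16^{-k}.
\end{equation}

We first count $\mathcal N_k$. In the graph of links on $I\cup J$, choose a root in each component that misses $J$. There are at most $k/2$ roots. Order $I$ so that each non-root is linked to $J$ or to an earlier element. There are at most $2^k$ choices for the positions of the roots, $m$ choices for each root, and $(j+k)\Lambda\le21D\Lambda$ choices for each non-root. Thus $|\mathcal N_k|\le(42D\Lambda\sqrt m)^k$.

Let $\alpha(\pi)$ be the density of $\{\sigma:(\pi,\sigma)\in\mathcal A_0\}$ in its subcube. Then $\E_\pi\alpha(\pi)^{-1}\le1/\Pr[\mathcal A_0\mid C]\le2^d$. By \eqref{level} and Jensen's inequality,
\[
\E_\pi\sum_{I\in\mathcal N_k}\E(\sigma_I\mid\pi)^2\le d^k\,\E_\pi\alpha(\pi)^{-2/d}\le4d^k.
\]
Next, apply (c), and \eqref{level} for $\mathcal B_0$. As $\binom{m-j}k\ge(m/2D)^k$, each $I\in\mathcal N_k$ satisfies
\[
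\E_\pi\,\E(y_{\pi(I)}\mid\pi)^2\le4\,(2dD\Lambda/m)^k.
\]
By Cauchy--Schwarz, the sum in \eqref{decay} is at most $4\,(84\,d^2D^2\Lambda^2m^{-1/2})^{k/2}$. The expression in parentheses is $O(m^{-1/10}\log^2m)$, which proves \eqref{decay}.

\smallskip\noindent
\textbf{Step 3: Summation.}
On $\mathcal A_0\times\mathcal B_0$ we have
\[
\E\psi(z)=\sum_{I\subseteq[m]\setminus J}\mu_\zeta(I)\beta(I),
\qquad\text{where}\quad
\mu_\zeta(I):=\sum_{I'\subseteq J}\zeta_{I'}\,\mu(I\cup I').
\]
Here $|\mu_\zeta(I)|\le2^j$, and $\mu_\zeta(I)=0$ unless $I$ is empty or belongs to some $\mathcal N_k$. If $|I|+j\le D$, then $\mu_\zeta(I)$ is $2^j$ times the local expectation of $z_I\cdot1[z|_J=\zeta]$. In that case $|\mu_\zeta(I)|\le\mu_\zeta(\emptyset)$.

\smallskip\noindent
\textbf{Case 1:} $j\le D/2$. By \eqref{decay}, the term $I=\emptyset$ outweighs all terms with $1\le|I|\le D/2$ together. Hence $\E\psi(z)\ge-2^{D/2}\sum_{k>D/2}16^{-k}\ge-2^{-D}$. All such products together contribute at least $-2^{-D}$.

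\smallskip\noindent
\textbf{Case 2:} $j>D/2$. By \eqref{decay}, $\E\psi(z)\ge-2^{j+1}$. By (a), all such products together contribute at least $-\sum_{j>D/2}2^{j+1}\Lambda^{-j}\ge-2^{-D}$.

\smallskip
Adding the two cases and the discarded pairs gives \eqref{rect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Fix $k$ with $2^k\ge12/\eps$, and fix $\Delta\ge4\cdot8^k$ as in Theorem~\ref{thm:lps}.

\smallskip\noindent
\textbf{Step 1: The graph.}
A \emph{literal} is a pair $(v,s)\in[m]\times\{\pm1\}$. It is \emph{true} under $y\in\{\pm1\}^m$ if $y_v=s$. Define a bipartite graph $G_0$ with sides $V_1,V_2$ as follows. The side $V_1$ consists of all $k$-tuples of literals, each of weight $m^{-k}$. The side $V_2$ consists of all $k$-tuples of sets of at most $\Delta^2+1$ literals, each of weight $0$. We join $(\ell_1,\dots,\ell_k)$ to $(C_1,\dots,C_k)$ if $\ell_i\in C_i$ for all $i$. The graph has $n_0=m^{O(1)}$ vertices.

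Let $T_y$ consist of the tuples of true literals, together with all vertices of $V_2$ adjacent to none of them. This set is stable and has weight $1$.

\smallskip\noindent
\textbf{Step 2: The objective.}
Let $\hat\Gamma$ be the graph on the literals that joins $(u,s)$ to $(v,-s)$ for each edge $uv$ of $\Gamma$. Let $C(\ell)$ be the ball of radius $2$ around $\ell$ in $\hat\Gamma$. Put $c:=a$ on $V_1$. On $V_2$, let $c$ be the probability distribution of $(C(\ell_1),\dots,C(\ell_k))$ for uniform $\ell\in V_1$. We claim that $\OPT\le1+2^{-k}$.

Let $x$ be feasible, let $T:=\supp(x)\cap V_1$, and let $\theta:=|T|/|V_1|$. The profit of $x$ on $V_1$ is at most $\min\{1,2^k\theta\}$, and $c(V_2)=1$. This proves the claim if $\theta\le4^{-k}$.

Otherwise, let $P$ be the random walk matrix of $\hat\Gamma$, and let $W:=((P+P^2)/2)^{\otimes k}$. The eigenvalues of $P$ are $1$, $-1$, and numbers of absolute value at most $\lambda:=2/\sqrt\Delta$. So $W$ has norm at most $\lambda$ on the functions with mean zero. If $(C(\ell_1),\dots,C(\ell_k))$ has no neighbor in $T$, then $(W\chi^T)_\ell=0$. By Chebyshev's inequality, this has probability at most $\lambda^2/\theta\le2^{-k}$. Hence the profit on $V_2$ is at most $2^{-k}$, and the claim follows.

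\smallskip\noindent
\textbf{Step 3: The value under $\pE$.}
The ball $C(\ell_i)$ is spanned by $\Delta^2$ edges. If $z_u\ne z_v$ for all the corresponding edges $uv$ of $\Gamma$, then all literals of $C(\ell_i)$ have the same truth value under $z$. So if $(C(\ell_1),\dots,C(\ell_k))\notin T_z$, then either all $\ell_i$ are true, or $z_u=z_v$ on one of at most $k\Delta^2$ edges. All these events depend on a bounded number of coordinates.

The first event holds for exactly a fraction $2^{-k}$ of the tuples $\ell$. By Lemma~\ref{lem:kernel}(iii), we can fix $\xi$ so small that $z_u=z_v$ has local probability at most $2^{-k}/(k\Delta^2)$ on each edge. Therefore
\[
\pE\,c(T_z)\ge2-2^{1-k}.
\]

\smallskip\noindent
\textbf{Step 4: Symmetry.}
A signed permutation $g$ maps $(v,s)$ to $(\pi(v),\sigma_vs)$. This induces an automorphism of $G_0$ that preserves $a$ and maps $T_{gy}$ to $T_y$. The image $c^g$ of $c$ has the same optimal value as $c$, and $c^g(T_y)=c(T_{gy})$.

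\smallskip\noindent
\textbf{Step 5: Large girth.}
We use the deletion method of Erd\H{o}s. Put $\delta:=2^{-k}/(1+2^k)$, $L:=16/\delta^2$, and $p:=\lceil2h(Ln_0)^h\rceil$. Replace each vertex of $G_0$ by a cloud of $p$ vertices, which share its weight and profits equally. Join two vertices of adjacent clouds independently with probability $L/p$.

The expected number of cycles of length at most $h$ is at most $h(Ln_0)^h\le p/2$. Two given subsets of adjacent clouds, each of size at least $\delta p$, span fewer than $8p$ edges with probability at most $e^{-2p}$, by Chernoff's bound. There are at most $n_0^24^p$ such pairs. Thus some outcome has at most $p$ short cycles, and at least $8p$ edges in every such pair. Delete one edge of each short cycle. The resulting bipartite graph $G$ has girth greater than $h$ and $n=m^{O(1)}$ vertices, and every such pair still spans an edge.

Each $T_y$ lifts to a feasible point of $G$ with the same profits. Conversely, take a feasible point of $G$. Set it to zero on the clouds containing fewer than $\delta p$ vertices of its support, and average it over each cloud. The result is feasible for $G_0$, and the loss is at most $\delta\,c(V_1\cup V_2)=2^{-k}$. Hence every $c^g$ has optimal value at most $1+2^{1-k}$ on $G$.

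\smallskip\noindent
\textbf{Step 6: Conclusion.}
A formulation with gap $2-\eps$ satisfies $(c^g)^Tx\le(2-\eps)(1+2^{1-k})$ for all $g$. The slack of this inequality at the lift of $T_y$ is $f(gy)$, where
\[
f(z):=(2-\eps)(1+2^{1-k})-c(T_z)\in[0,2].
\]
By Step 3, $\pE f\le-\eps+6\cdot2^{-k}\le-\eps/2$. Theorem~\ref{thm:fact} and Lemma~\ref{lem:lift} show that the size is at least $\eps2^D/12-1=2^{n^{\Omega(1)}}$.
\end{proof}

\subsection{Second lower bound: $H$ is not a claw forest}

The graphs above have large degrees. For the next theorem we use parity constraints, following the reductions of Feige \cite{Fe}. We then split vertices and subdivide edges, as Alekseev \cite{Al} did for stable sets.

\begin{theorem}\label{thm:apx}
If $H$ is not a claw forest, then there are $\eta'>0$ and infinitely many bipartite $H$-free graphs $G$, with weights $a$, such that every formulation of $PS$ with gap $1+\eta'$ has size $2^{\Omega(n)}$.
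\end{theorem}
\begin{proof}
\textbf{Step 1: A graph of bounded degree.}
Take three groups of $q$ variables. Choose $m:=10^6q$ independent random constraints. Constraint $j$ consists of a uniform variable $i_r$ from each group $r=1,2,3$, and a uniform sign $\beta_j$.

The graph $G_0$ has the $6q$ literals on one side, each of weight $1/(3q)$ and profit $4/(3q)$. On the other side it has a vertex $(j,\xi)$ of weight $0$ for each $j\in[m]$ and $\xi\in\{\pm1\}^3$. This vertex is adjacent to the three literals $(i_r,-\xi_r)$. Its profit is $1/m$ if $\xi_1\xi_2\xi_3=\beta_j$, and $0$ otherwise.

Fix a set $T$ of $3\theta q$ literals. For each $j$, the number of profitable vertices $(j,\xi)$ without a neighbor in $T$ lies in $[0,4]$. By the inequality of arithmetic and geometric means, its expectation is at most $(2-\theta)^3/2$. Hoeffding's inequality and a union bound over the $2^{6q}$ sets $T$ give, with probability $1-o(1)$,
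\[
\OPT\le\max_{0\le\theta\le2}\Big(4\min\{1,\theta\}+\frac{(2-\theta)^3}2\Big)+0.01=4.51.
\]
The probability that some $k$ constraints involve at most $3k/2$ variables is at most
\[
\binom mk\binom{3q}{\lfloor3k/2\rfloor}\Big(\frac k{2q}\Big)^{3k}\le\big(O(\sqrt{k/q})\big)^k.
\]
So for some $d=\Omega(q)$, with probability $1-o(1)$, every nonempty set of at most $2d$ constraints has a variable that occurs exactly once. Finally, by Markov's inequality there is a constant $K$ such that, with probability at least $1/2$, at most $m/100$ constraints contain a variable occurring more than $K$ times.

Fix an outcome with all three properties and delete the latter constraints. Now $G_0$ has bounded degree, $m'\ge0.99m$ constraints remain, and still $\OPT\le4.51$.

For $y\in\{\pm1\}^{3q}$, let $v^y\in\{\pm1\}^{m'}$ list the products $y_{i_1}y_{i_2}y_{i_3}$, and let $u^y_j:=\beta_jv^y_j$. Both families are $2d$-wise uniform. Let $T_y$ consist of the true literals and the vertices $(j,(y_{i_1},y_{i_2},y_{i_3}))$. It is stable and has weight $1$. For $y'\in\{\pm1\}^{3q}$, let $c^{y'}$ be the objective with the signs $u^{y'}$ in place of $\beta$. Negating variables is a weight-preserving automorphism, so $c^{y'}$ also has optimal value at most $4.51$. Moreover,
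\begin{equation}\label{honest}
c^{y'}(T_y)=4+\big(m'-d_H(u^{y'},v^y)\big)/m.
\end{equation}

\smallskip\noindent
\textbf{Step 2: An $H$-free graph.}
Let $h:=|V(H)|$. For each vertex $v$ of $G_0$, take a tree $\mathcal T_v$ of bounded size and maximum degree at most $3$, properly colored even and odd. We require that the vertices of degree other than $2$ are pairwise at distance at least $h$. We also require an odd leaf $o_v$, and a separate even leaf $e_{vu}$ for each neighbor $u$ of $v$. A suitably subdivided caterpillar will do.

Let $G$ consist of the vertices of $G_0$, the trees, the edges $vo_v$, and the edges $e_{vu}e_{uv}$ for $uv\in E(G_0)$. It is bipartite and has $O(q)$ vertices. It has maximum degree $3$ and girth greater than $h$, and its vertices of degree $3$ are pairwise at distance at least $h$. So any $h$ vertices induce a claw forest, and $G$ is $H$-free.

Put $\bar c_v:=4/(3q)$ for literals and $\bar c_v:=1/m$ for the other vertices of $G_0$. Give each vertex of $\mathcal T_v$ weight $0$, and profit $\bar c_v$ times its degree in $\mathcal T_v$. Let $B:=\sum_v\bar c_v|E(\mathcal T_v)|=O(1)$. Extend $T_y$ by the even vertices of $\mathcal T_v$ for $v\in T_y$, and by the odd vertices for $v\notin T_y$. The result is stable, and its profit is larger by exactly $B$.

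Conversely, let $x$ be feasible for $G$. Its profit on $\mathcal T_v$ is $\bar c_v\sum_{rr'\in E(\mathcal T_v)}(x_r+x_{r'})$, and each summand is at most $1$. If some summand is $0$, set $x_v:=0$; the missing summand pays for this loss. For every $v$ that remains in the support, $\supp(x)$ meets $\mathcal T_v$ in a full color class. This class is the even one, since $x_{o_v}=0$. The remaining vertices $v$ are therefore stable in $G_0$. So all our objectives have optimal value at most $B+4.51$ on $G$.

\smallskip\noindent
\textbf{Step 3: Conclusion.}
Choose a constant $\eta'>0$ with $(1+\eta')(B+4.51)\le B+4.7$. A formulation with gap $1+\eta'$ bounds every extended objective $c^{y'}$ by $B+4.7$. By \eqref{honest}, the slack at the extension of $T_y$ is
\[
\frac{m'}m\Big(\frac{d_H(u^{y'},v^y)}{m'}-\theta_0\Big),\qquad\theta_0:=1-0.7\,\frac m{m'}\in[0.29,0.3].
\]
Theorems~\ref{thm:fact} and~\ref{thm:pp} give size $2^{\Omega(d)}=2^{\Omega(n)}$.
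\end{proof}

\section{Strong relaxations for graphs excluding a forest}\label{sec:upper}

Fix a formulation of $\STAB(G)$ with size $s$ and gap $\rho$. Append $0\le x\le1$ and \eqref{knap}. Call the resulting polyhedron $\widetilde Q$, and its projection $Q$. Since $\STAB(G)$ is down-monotone, $Q\subseteq\rho\STAB(G)$.

\begin{definition}
Consider the linear functionals $L$ on polynomials of degree at most $2t$ on the affine hull of $\widetilde Q$ such that:
\begin{enumerate}
\item $L(1)=1$;
\item $L$ is nonnegative on all products of at most $2t$ slacks of inequalities of $\widetilde Q$;
\item $L(x_ux_vf)=0$ for all $uv\in E$ and all $f$ of degree at most $2t-2$.
\end{enumerate}
The \emph{RLT relaxation} $R_{2t}$ is the set of the vectors $(L(x_v))_{v\in V}$.
\end{definition}

Evaluation at a lift of a point of $S$ is such a functional. So this is a formulation of $PS$, of size at most $(s+2n+2)^{2t}$. By Farkas' lemma, $L$ is nonnegative on every product of at most $2t$ affine functions that are nonnegative on $\widetilde Q$.

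\begin{definition}
Let $\Pi_t$ be the maximum of $|\{N(u)\cap X:u\in V\}|$ over the stable sets $X$ with $|X|\le2t$. An integer $t$ is \emph{$\delta$-sufficient} if $\delta^2t\ge2+\log\Pi_t$.
\end{definition}

Since $\Pi_t\le n$, some $t=O(\delta^{-2}\log n)$ is $\delta$-sufficient for every graph. Often a constant suffices. Let $\vc(G)$ be the largest size of a stable set $X$ all of whose subsets have the form $N(u)\cap X$. By the Sauer--Shelah lemma, $\Pi_t\le(2t+1)^{\vc(G)}$. So $t$ can be chosen depending only on $\delta$ and $\vc(G)$.

If $G$ is $K_{1,r}$-free, then $\vc(G)<r$. The parameter is also bounded if $G$ is $K_r$-free and $H$-free for a forest $H$. Indeed, let $X$ attain $\vc(G)$. Ramsey's theorem gives a stable set of $2^{\Omega(|X|/r)}$ vertices outside $X$ with distinct neighborhoods in $X$. If $X$ is large, then by the Sauer--Shelah lemma these vertices realize all subsets of a large subset of $X$. This yields an induced copy of $H$.

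\subsection{Reduction to two stable sets}

We first decompose the points of $R_{2t}$ into points with few conflicts. The proof combines conditioning, as in \cite{BRS}, with the double sampling argument for $\eps$-nets \cite{HW}. Sampling from a solution to remove heavy neighborhoods is also used in \cite{CPPT}. For $w\in\R^V_+$, $\delta>0$, and $X\subseteq V$, put
\[
Q_X:=\Big\{z\in Q\ \Big|\ z_u=0\ \ \forall u\in N(X),\quad\sum_{v\in N(u)}w_vz_v\le\delta\ \ \forall u\notin N(X)\Big\}.
\]

\begin{lemma}\label{lem:cond}
Suppose that $w^Tx\le1$ on $Q$ and that $t$ is $\delta$-sufficient. Then every point of $R_{2t}$ is the mean of a random point of $Q$ that, with probability at least $1-\delta$, lies in some $Q_X$ with $|X|\le t$.
\end{lemma}
\begin{proof}
Let $L$ be a functional defining the point. Put $f_v:=w_vx_v$ for $v\in V$, and $f_0:=1-w^Tx$. These functions are nonnegative on $\widetilde Q$ and sum to $1$. So $L(f_{i_1}\cdots f_{i_{2t}})$ is a probability distribution on the sequences $(i_1,\dots,i_{2t})$ over $V\cup\{0\}$. It is invariant under permutations of the positions. The vertices in a sequence of positive probability form a stable set.

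Let $J:=(i_1,\dots,i_t)$, let $X$ be the set of vertices in $J$, and let $f_J:=f_{i_1}\cdots f_{i_t}$. Define
\[
z^J_v:=L(f_Jx_v)/L(f_J).
\]
Then $z^J\in Q$, and $z^J$ vanishes on $N(X)$. The mean of $z^J$ is the given point, since $0\le L(f_Jx_v)\le L(f_J)$ shows that prefixes of probability zero contribute nothing. Moreover, $\Pr[i_k=v\mid J]=w_vz^J_v$ for each $k>t$.

Let $u(J)\notin N(X)$ maximize $\sum_{v\in N(u)}w_vz^J_v$, and let $\phi(J)$ be the maximum. Let $Y$ be the number of positions $k>t$ with $i_k\in N(u(J))$. Then $\E Y=t\,\E\phi(J)$.

To bound $Y$, fix a sequence and permute it uniformly at random. As $u$ varies, there are at most $\Pi_t$ sets of positions $\{k:i_k\in N(u)\}$. If $Y\ge r$, then one of these sets has at least $r$ elements and is moved entirely into the second half. For a given set this has probability at most $2^{-r}$. Hence
\[
\E Y\le\sum_{r\ge1}\min\{1,\Pi_t2^{-r}\}\le2+\log\Pi_t.
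\]
So $\E\phi(J)\le\delta^2$, and $\phi(J)\le\delta$ with probability at least $1-\delta$.
\end{proof}

\begin{definition}
For data $(a,c)$, put $\omega:=a+c$ and $e(z):=\sum_{uv\in E}\omega_u\omega_vz_uz_v$. A point $z\in\STAB(G)$ is \emph{$\gamma$-sparse} if $a^Tz\le1$, $c^Tz\le1$, and $e(z)\le\gamma$.
\end{definition}

\begin{lemma}\label{lem:gap}
Let $\kappa\ge1$. Suppose that, for all nonnegative data $(a',c')$ on $G$, every $2\delta$-sparse point $z$ satisfies $c'^Tz\le\kappa\OPT(a',c')+\eps$. If $t$ is $\delta$-sufficient, then $R_{2t}$ has gap $(\kappa+2\eps+2\delta)\rho$.
\end{lemma}
\begin{proof}
Scale $c\neq0$ so that $\max_Qc^Tx=1$. By Lemma~\ref{lem:two}, $1\le2\rho\OPT$. Put $w:=(a+c)/2$. If $z\in Q_X$, then for the data $(\rho a,\rho c)$ we have
\[
e(z/\rho)=2\sum_uw_uz_u\sum_{v\in N(u)}w_vz_v\le2\delta.
\]
So $z/\rho$ is $2\delta$-sparse for these data, and $c^Tz\le\kappa\OPT(\rho a,\rho c)+\eps\le\kappa\rho\OPT+\eps$. By Lemma~\ref{lem:cond}, every $x\in R_{2t}$ satisfies
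\[
c^Tx\le\kappa\rho\OPT+\eps+\delta\le(\kappa+2\eps+2\delta)\rho\OPT.\qedhere
\]
\end{proof}

The next lemma replaces a sparse point by a mixture of two stable sets. From then on, only bipartite induced subgraphs of $G$ matter.

\begin{lemma}\label{lem:pair}
Let $\eps,\gamma\in(0,1)$, and let $z$ be $(\eps^2\gamma/2)$-sparse with $c^Tz>\OPT+\eps$. Then there are stable sets $T,T'$ with $a(T)\le1$, and $p\in(0,1)$, such that $z':=(1-p)\chi^T+p\chi^{T'}$ satisfies
\[
a^Tz'\le1,\qquad c^Tz-\eps\le c^Tz'\le2,\qquad e(z')\le\gamma.
\]
\end{lemma}
\begin{proof}
Write $z=\sum_T\lambda_T\chi^T$ as a convex combination of stable sets, and put $\alpha:=a^Tz$. Call $T$ \emph{light} if $a(T)\le\alpha$, and \emph{heavy} otherwise. Let
\[
\nu:=\sum_{T'\text{ heavy}}\lambda_{T'}(a(T')-\alpha)=\sum_{T\text{ light}}\lambda_T(\alpha-a(T)).
\]
Lemma~\ref{lem:two} gives $c^Tz\le(1+\nu)\OPT$. Since $\OPT<1$, we get $\nu>\eps$.

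Choose a light $T$ and a heavy $T'$ with probability $\lambda_T\lambda_{T'}(a(T')-a(T))/\nu$. These numbers sum to $1$. Put $p:=(\alpha-a(T))/(a(T')-a(T))$. Then $a^Tz'=\alpha$, so $c^Tz'\le2\OPT\le2$. Also,
\[
\E z'=\frac1\nu\sum_{T,T'}\lambda_T\lambda_{T'}\Big((a(T')-\alpha)\chi^T+(\alpha-a(T))\chi^{T'}\Big)=z.
\]
Let $e(T,T')$ be the sum of $\omega_u\omega_v$ over the adjacent pairs $(u,v)\in T\times T'$. Both sets are stable, so $e(z')=p(1-p)e(T,T')$. Since $(a(T')-a(T))p\le1$,
\[
\E e(z')\le\frac1\nu\sum_{T\text{ light},\ T'\text{ heavy}}\lambda_T\lambda_{T'}e(T,T')\le\frac{e(z)}\nu\le\frac{\eps\gamma}2.
\]
Hence some outcome satisfies $c^Tz'-2e(z')/\gamma\ge c^Tz-\eps>\OPT$. For this outcome $e(z')\le\gamma$, because $c^Tz'\le2$. Finally $p\ne0$, because $c(T)\le\OPT$.
\end{proof}

\subsection{First upper bound: $H$ is a claw forest}

\begin{theorem}\label{thm:claw}
For every claw forest $H$ and $\eps\in(0,1)$ there is $\delta>0$ such that, if $G$ is $H$-free and $t$ is $\delta$-sufficient, then $R_{2t}$ has gap $(1+\eps)\rho$.
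\end{theorem}
\begin{proof}
We prove the gap $(1+10\eps)\rho$, which suffices after rescaling $\eps$.

First, the conclusion of Theorem~\ref{thm:sep} holds for all bipartite $H$-free graphs, with some $k=k(H)$. Indeed, for some $h$ the graph $H$ is an induced subgraph of $h$ disjoint copies of $S_{h,h,h}$. So a maximal family of disjoint and mutually nonadjacent induced copies of $S_{h,h,h}$ has fewer than $h$ members. Delete their closed neighborhoods and apply Theorem~\ref{thm:sep} to the rest.

Put $r:=\lceil\log(3/\eps)\rceil$. Choose $\gamma>0$ with $2\sqrt\gamma\,(1+3kr/\eps)\le\eps$, and put $\delta:=\eps^2\gamma/4$. By Lemma~\ref{lem:gap}, it suffices to show that every $2\delta$-sparse point $z$ satisfies $c^Tz\le\OPT+4\eps$. We may assume $c^Tz>\OPT+\eps$, and take $T,T',p,z'$ from Lemma~\ref{lem:pair}.

\smallskip\noindent
\textbf{Step 1: Separation.}
The graph $F:=G[T\cup T']$ is bipartite. Give each vertex the mass $\mu_v:=\omega_vz'_v$. The total mass is at most $3$, and $\sum_u\mu_u\,\mu(N(u))=2e(z')\le2\gamma$. Delete the vertices $u$ with $\mu(N(u))>\sqrt\gamma$. Their mass is at most $2\sqrt\gamma$. Every vertex $v$ that is not isolated afterwards lies in the neighborhood of a surviving vertex, and so $\mu(N[v])\le2\sqrt\gamma$.

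Now perform $r$ rounds. In each round, consider every component with at least two vertices and mass greater than $\eps$. Delete from it a set $N[Y]$ with $|Y|\le k$ that leaves components of at most half its mass. A round treats at most $3/\eps$ components, at a cost of at most $2k\sqrt\gamma$ each. In total we have deleted mass at most $\eps$. Every remaining component with at least two vertices has mass at most $\eps$.

\smallskip\noindent
\textbf{Step 2: Patching.}
We combine the two stable sets, as is done for two matchings in \cite{BBGS}. Give the deleted vertices the value $0$, and each isolated vertex $v$ the value $z'_v$. Every other component $K$ is partitioned into $K\cap T$ and $K\cap T'$, because the vertices of $T\cap T'$ are isolated in $F$. Give these two parts the values $1-\theta_K$ and $\theta_K$, where $\theta_K\in[0,1]$.

When all $\theta_K$ equal $p$, the point satisfies \eqref{knap} and has profit at least $c^Tz'-\eps$. Maximize the profit over $\theta$ subject to \eqref{knap}. A basic optimal solution has at most one fractional $\theta_K$. In that component, set $K\cap T$ to zero if $p\le1/2$, and set $K\cap T'$ to zero otherwise. On the chosen part $z'\ge1/2$, so the loss is at most $2\mu(K)\le2\eps$.

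The resulting point satisfies \eqref{comp}, and so it lies in $S$. Its profit is at least $c^Tz'-3\eps\ge c^Tz-4\eps$.
\end{proof}

\subsection{Second upper bound: $H$ is a forest}

For other forests such separators need not exist. However, a gap close to $2$ forces a rigid structure, and one stable set that is large on both sides destroys it.

\begin{theorem}\label{thm:forest}
For every forest $H$ there are $\eta,\delta>0$ such that, if $G$ is $H$-free and $t$ is $\delta$-sufficient, then $R_{2t}$ has gap $(2-\eta)\rho$.
\end{theorem}
\begin{proof}
\textbf{Step 1: A weighted form of Theorem~\ref{thm:pure}.}
Attach a new leaf to every vertex of $H$. In the resulting forest $H^*$, no two vertices have the same neighborhood. Let $\eps_0\le1$ be the constant of Theorem~\ref{thm:pure} for $H^*$.

Consider a bipartite $H$-free graph with a probability measure on each side, such that a random pair is adjacent with probability less than $1/2$. We claim that some stable set has measure at least $\eps_0$ on both sides. By a limit argument we may assume that the measures are rational. Replace each vertex by a proportional number of nonadjacent twins. An induced copy of $H^*$ could use only one twin of each vertex, so the new graph is $H^*$-free. Theorem~\ref{thm:pure} now gives the claim.

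\smallskip
Put $\tau:=\eps_0^2/20$, $\eps:=\tau/8$, $\gamma:=\eps^2/5$, and $\delta:=\eps^2\gamma/4$. We show that every $2\delta$-sparse point $z$ satisfies $c^Tz\le(2-\tau)\OPT+\eps$. Lemma~\ref{lem:gap} then proves the theorem with $\eta:=\tau/2$.

\smallskip\noindent
\textbf{Step 2: Structure of a counterexample.}
Suppose that $c^Tz>(2-\tau)\OPT+\eps$. Lemma~\ref{lem:two} gives $\OPT>\eps$. Take $T,T',p,z'$ from Lemma~\ref{lem:pair}, and put $\hat c:=c/\OPT$. Then
\[
(1-p)\hat c(T)+p\,\hat c(T')>2-\tau.
\]
By Lemma~\ref{lem:two}, $\hat c(T)\le1$ and $p\,\hat c(T')\le\max\{p,\,p\,a(T')\}\le1$. So both summands exceed $1-\tau$. It follows that $p<\tau$ and $p\,a(T')>1-\tau$. Since $a^Tz'\le1$, we also get $a(T)\le2\tau$. For $B:=T'\setminus T$ we have $p\,\hat c(B)>1-2\tau$.

Equip $T$ and $B$ with the probability measures proportional to $c$. A random pair is adjacent with probability at most
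\[
\frac{e(z')}{\OPT^2\cdot(1-p)\hat c(T)\cdot p\,\hat c(B)}\le\frac{2\gamma}{\eps^2}<\frac12.
\]
By Step 1 there are $A'\subseteq T$ and $B'\subseteq B$ such that $A'\cup B'$ is stable, $\hat c(A')\ge\eps_0/2$, and $q:=p\,\hat c(B')\ge\eps_0/2$.

\smallskip\noindent
\textbf{Step 3: A solution better than the optimum.}
Lemma~\ref{lem:two} gives $a(B\setminus B')\ge\hat c(B\setminus B')-1$. Together with $p\,a(B)\le1$, this yields
\[
p\,a(B')\le1-p\,\hat c(B)+q+p\le q+3\tau.
\]
Put $\theta:=(1-2\tau)p/(q+3\tau)\le1$. The point $x:=\chi^{A'}+\theta\chi^{B'}$ has stable support and weight at most $2\tau+(1-2\tau)=1$. So it is feasible. But
\[
\hat c^Tx\ge\frac{\eps_0}2+\frac{(1-2\tau)q}{q+3\tau}\ge\frac{\eps_0}2+1-2\tau-\frac{6\tau}{\eps_0}>1,
\]
which contradicts the definition of $\OPT$.
\end{proof}

\section{Approximation algorithm}\label{sec:alg}

When $c$ is known, the formulation of $\STAB(G)$ can be replaced by an oracle for the maximum weight stable set problem. Fix a claw forest $H$ and $\eps\in(0,1)$. Take rational $\gamma,\delta$ as in the proof of Theorem~\ref{thm:claw}, and let $t$ be $\delta$-sufficient.

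\begin{algorithm}[H]
\caption{Approximate solution of \eqref{CKP}}\label{alg}
\textbf{Input:} An $H$-free graph $G$ and rational $a,c\ge0$ with $c\ne0$.\\
\textbf{Output:} A point of $S$ with profit at least $(1-8\eps)\OPT$.
\begin{algorithmic}[1]
\State Let $Q:=\{x\in\STAB(G):a^Tx\le1\}$. Scale $c$ so that $\max_Qc^Tx=1$, and put $w:=(a+c)/2$.
\State Maximize $c^Tx$ over $Q_X$ for every $X$ with $|X|\le t$. Let $z$ be the best point found.
\State Write $z$ as a convex combination of at most $n+1$ stable sets.
\For{each set $T$ in the combination}
\State Record $\chi^T/\max\{1,a(T)\}$.
\EndFor
\For{each light $T$ and heavy $T'$ whose point $z'$ has $e(z')\le\gamma$ and $c^Tz'\le2$}
\State Record the point built in Steps 1 and 2 of the proof of Theorem~\ref{thm:claw}.
\EndFor
\State \Return the best recorded point.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $H$ be a claw forest. On $H$-free graphs, \eqref{CKP} and its 0-1 version can be approximated within a factor $1-O(\eps)$ in time $n^{O(t)}$ times a polynomial in the input size, given a maximum weight stable set oracle for the induced subgraphs of $G$.
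\end{theorem}
\begin{proof}
Lines 1 to 3 of Algorithm~\ref{alg} are implemented with the oracle and the ellipsoid method \cite{GLS}. The separators are found by enumerating the sets $Y$.

Let $x^*\in S$ be optimal. Apply the proof of Lemma~\ref{lem:cond} to evaluation at $x^*$. Then $z^J=x^*$ for all $J$, so $x^*$ lies in some $Q_X$. Hence $c^Tz\ge\OPT\ge1/2$. As in Lemma~\ref{lem:gap}, $z$ is $2\delta$-sparse.

The proof of Lemma~\ref{lem:pair} uses $\OPT$ only through the bound $c(T)\le\OPT\cdot\max\{1,a(T)\}$ for the sets in the combination. It therefore remains valid with $\OPT$ replaced by the best profit recorded in line 5. Either that profit is at least $c^Tz-\eps$, or line 7 records a point of profit at least $c^Tz-4\eps$. In both cases the output has profit at least $(1-8\eps)\OPT$.

For the 0-1 version, enumerate the set $F$ of the $\lceil1/\eps\rceil$ most profitable items of an optimal solution. Smaller solutions are found directly. Delete $N[F]$ and all items with profit above $\min_{v\in F}c_v$, and subtract $a(F)$ from the capacity. If no capacity is left, call the oracle on the items of weight zero. Otherwise run Algorithm~\ref{alg}. Its output has stable support, and the fractional knapsack problem on this support has an optimal solution with at most one fractional item. Dropping that item loses at most $\eps\,c(F)$.
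\end{proof}

For every claw forest $H$, the oracle can be implemented in quasi-polynomial time \cite{GLMPPR}. So both problems have quasi-polynomial time approximation schemes on $H$-free graphs. The schemes run in polynomial time whenever the oracle does and $\vc(G)$ is bounded. This includes all $H$-free bipartite graphs, and more generally all $H$-free perfect graphs of bounded clique number.

\section{Future directions}\label{sec:future}

Theorems~\ref{thm:claw} and~\ref{thm:forest} give size polynomial in $n+s$ only when $\vc(G)$ is bounded. We do not know whether this holds for all $H$-free graphs. For forests that are not claw forests, we have placed the best attainable factor strictly between $1$ and $2$, but have not found its value for any such $H$. Finally, the proof of Theorem~\ref{thm:cycle} is specific to linear formulations. Can a small semidefinite formulation beat the factor $2$ on bipartite conflict graphs? By \cite{DS}, an efficient algorithm doing so would refute the Small Set Expansion Hypothesis.

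\begin{thebibliography}{99}
\small
\bibitem{Al} V. E. Alekseev. The effect of local constraints on the complexity of determination of the graph independence number. In \emph{Combinatorial-Algebraic Methods in Applied Mathematics}, 1982.
\bibitem{BRS} B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem{BFPS2} A. Bazzi, S. Fiorini, S. Pokutta, and O. Svensson. No small linear program approximates vertex cover within a factor $2-\eps$. \emph{Math. Oper. Res.} 44, 2019.
\bibitem{BBGS} A. Berger, V. Bonifaci, F. Grandoni, and G. Sch\"afer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. \emph{Math. Program.} 128, 2011.
\bibitem{BFPS1} G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Math. Oper. Res.} 40, 2015.
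\bibitem{BR} J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. \emph{SODA}, 2020.
\bibitem{CMM} M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali--Adams relaxations. \emph{STOC}, 2009.
\bibitem{CCLMS} M. Chudnovsky, J. Codsi, D. Lokshtanov, M. Milani\v{c}, and V. Sivashankar. Tree independence number V. Walls and claws. arXiv:2501.14658.
\bibitem{CPPT} M. Chudnovsky, M. Pilipczuk, M. Pilipczuk, and S. Thomass\'e. Quasi-polynomial time approximation schemes for the maximum weight independent set problem in $H$-free graphs. arXiv:1907.04585.
\bibitem{FJN} I. R. de Farias, E. L. Johnson, and G. L. Nemhauser. Facets of the complementarity knapsack polytope. \emph{Math. Oper. Res.} 27, 2002.
\bibitem{FKZ} I. R. de Farias, E. Kozyreff, and M. Zhao. Branch-and-cut for complementarity-constrained optimization. \emph{Math. Program. Comput.} 6, 2014.
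\bibitem{DLZ} A. Del Pia, J. Linderoth, and H. Zhu. New classes of facets for complementarity knapsack problems. arXiv:2203.02873.
\bibitem{DS} I. Doron-Arad and H. Shachnai. Tight bounds for budgeted maximum weight independent set in bipartite and perfect graphs. arXiv:2307.08592.
\bibitem{Fe} U. Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.
\bibitem{FP} T. Fischer and M. E. Pfetsch. Branch-and-cut for linear programs with overlapping SOS1 constraints. \emph{Math. Program. Comput.} 10, 2018.
\bibitem{GLMPPR} P. Gartland, D. Lokshtanov, T. Masa\v{r}\'ik, M. Pilipczuk, M. Pilipczuk, and P. Rz\k{a}\.zewski. Maximum weight independent set in graphs with no long claws in quasi-polynomial time. \emph{STOC}, 2024.
\bibitem{GKKRW} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. \emph{STOC}, 2007.
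\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.} 45, 2016.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HW} D. Haussler and E. Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{KMR} P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. \emph{STOC}, 2017.
\bibitem{LPS} A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. \emph{Combinatorica} 8, 1988.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PP} N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.
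\bibitem{PS1} U. Pferschy and J. Schauer. The knapsack problem with conflict graphs. \emph{J. Graph Algorithms Appl.} 13, 2009.
\bibitem{PS2} U. Pferschy and J. Schauer. Approximation of knapsack problems with conflict and forcing graphs. \emph{J. Comb. Optim.} 33, 2017.
\bibitem{SSS} A. Scott, P. Seymour, and S. Spirkl. Pure pairs. IV. Trees in bipartite graphs. \emph{J. Combin. Theory Ser. B} 161, 2023.
\bibitem{SA} H. D. Sherali and W. P. Adams. \emph{A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems}. Kluwer, 1999.
\bibitem{Y} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43, 1991.
\end{thebibliography}

\end{document}
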